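# Sharp Bounds on the Gaussian Information Gain of Regression Trees with Log-Concave Labels

Claude

*Autonomous unpublished manuscript*

**Abstract** Regression forests for pose estimation often choose their splits by the Gaussian information gain, which is the decrease in half the log-determinant of the label covariance. We ask how much of this gain a tree can collect, and whether a label with more coordinates offers more of it. We answer both questions up to universal constants, for labels with a log-concave density on $\mathbb R^q$ and gains computed from population covariances. Over all such labels, all features and all binary tests, the largest total gain of a tree with at most $2^k$ leaves is of order $k\min\{k,\ln(2+q/k)\}$. In particular, the gain of the first test is bounded independently of the dimension. If the leaf carries Shannon information $I$ about the label, the gain exceeds $I$ by at most a constant times $I\ln(1+q/I)$, and this order is attained for every $I$ and $q$. The main step is an averaged form of Talagrand's transport inequality, valid for every isotropic log-concave law. The proofs use recent theorems on the slicing and Kannan–Lovász–Simonovits problems.

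## 1 Introduction

A regression tree for articulated pose predicts many parameters at once. A standard way to score a candidate split is to fit a Gaussian to the labels in the parent and in each child, and to compute the decrease in entropy (Fanelli et al. 2011). Xu et al. (2016) use this criterion in a hand pose system whose second forest predicts 23 parameters. They report that scoring only the roll of the hand, together with a balance factor, works as well as scoring all 23. The mean joint errors on their synthetic data are 21.5 mm and 21.7 mm, respectively. How much gain could the other 22 parameters have offered?

For Shannon entropy the answer is simple, since a binary test reveals at most $\ln 2$ in any dimension. The Gaussian gain has no such cap. It is a sum over $q$ eigenvalues, all of which one test can change. Even for $q=1$ it is arbitrarily large when the test separates two narrow clusters.

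We exclude such clusters by assuming that the label has a log-concave density. This covers poses sampled uniformly from a convex set of joint limits, or from a Gaussian prior truncated to such a set. We assume nothing about the features or the tests. The set of poses reaching a node may therefore be arbitrary, and log-concavity can be lost at the first split.

For log-concave labels and population gains, the paper makes three contributions.

- The largest total gain of a tree with at most $2^k$ leaves is of order $k\min\{k,\ln(2+q/k)\}$ (Theorem 1). Thus $k$ bits can produce a gain of order $k^2$, even when every split is exactly balanced, and no increase in dimension produces more.
- The largest amount by which the gain can exceed the mutual information $I$ between label and leaf is of order $I\ln(1+q/I)$ (Theorem 2).
- For isotropic labels, the law in a leaf is on average within squared Wasserstein distance $CI\ln(1+q/I)$ of the law at the root (Theorem 3). This is the main new inequality, and it holds for any finite-valued observation of the label.

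### 1.1 Related Work

Nowozin (2012) compares entropy estimators for tree induction empirically and points to the misspecification error of the Gaussian one. Joly et al. (2014) grow forests on random projections of the label, using the variance criterion. We know of no earlier determination of the largest Gaussian gain.

The closest results come from convex geometry. Bobkov and Madiman (2011) recast Bourgain's slicing problem as a bound of order $q$ on the gap between the Gaussian and the true entropy of a log-concave vector. Its solution by Klartag and Lehec (2025a), building on Guan (2024), therefore bounds the gain by $I+Cq$. A sharp constant in the entropy bound is announced by OpenAI (2026), and Marsiglietti and Kostina (2018) use bounds of this type in rate–distortion theory.

The Kannan–Lovász–Simonovits (KLS) conjecture was proved for quadratic forms by Letwin (2026). It was proved in full by Bizeul et al. (2026), using a criterion of Song and Zhang; see also Balasubramanian and Kasiviswanathan (2026). The bound $Ck^2$ follows from KLS and slicing by a short argument, given in the appendix. When $k\approx\sqrt q$, however, both $C(k+q)$ and $Ck^2$ are of order $q$, whereas the true order is $\sqrt q\ln q$.

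For the leaf means alone, the norm comparison of Eldan and Lehec (2014), combined with Letwin's theorem, bounds the average length by $C\sqrt{k\ln(2q)}$ in isotropic position. Theorem 3 controls the whole law in each leaf, depends on information instead of the number of leaves, and has the correct logarithm.

Our proof of Theorem 3 draws on several earlier ideas. It uses the stochastic localization of Eldan (2013) and the heat flow map of Kim and Milman (2012). Mikulincer and Shenfeld (2024) showed that a related transport map has a small derivative on average. Lemmas 1 and 2 follow the plan of Klartag and Lehec (2025b), who control a Jacobian by the ordered eigenvalues of the covariance process and estimate these by Guan's method. Lemma 3 combines the argument of Otto and Villani (2000) with the Gaussian rotation of Maurey and Pisier (Pisier 1986).

## 2 Regression Trees and Their Gaussian Gain

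### 2.1 Labels and Features

Let $X$ be a feature vector and $Y\in\mathbb R^q$ a label with law $\mu$ and covariance $\Sigma$. We call $Y$ *log-concave* if it has a log-concave density, and *isotropic* if $\mathbb EY=0$ and $\Sigma=\mathrm{Id}$.

A fixed tree sends $X$ to a leaf $Z$. More generally, $Z$ may be any random variable with finitely many values, defined jointly with $Y$. Values of probability zero are discarded. Write $P_z=\mathbb P(Z=z)$, and let $\mu_z$, $m_z$ and $\Sigma_z$ be the law, mean and covariance of $Y$ given $Z=z$. Then $\mu_z\le\mu/P_z$, so $\Sigma_z$ is nonsingular.

We write $h$ for differential entropy, $D$ for relative entropy, and $I=I(Y;Z)=\mathbb E\,D(\mu_Z\|\mu)$ for mutual information. The letters $C,c$ denote positive universal constants that may change between occurrences. The expression $I\ln(1+q/I)$ is read as zero at $I=0$.

### 2.2 The Split Criteria

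For a node $S$, let $\Sigma(S)$ be the covariance of the labels reaching it, and let $H(S)=\frac12\ln\det\Sigma(S)$. Suppose a test sends a fraction $u$ of the node to $S_l$ and the rest to $S_r$. The population form of the gain used by Xu et al. is

$$H(S)-uH(S_l)-(1-u)H(S_r). \tag{1}$$

Their balance factor is $\min\{u,1-u\}/\max\{u,1-u\}$.

Weight (1) by the probability of reaching $S$ and sum over the split nodes. The sum telescopes to the *total gain*

$$\mathcal G(Y;Z)=\tfrac12\ln\det\Sigma-\tfrac12\,\mathbb E\ln\det\Sigma_Z . \tag{2}$$

Both $\mathcal G$ and $I$ are unchanged by invertible affine maps of $Y$. If $Y$ is isotropic, then $\mathbb E(|m_Z|^2+\operatorname{tr}\Sigma_Z)=q$. Writing $\lambda_i$ for the eigenvalues of $\Sigma_Z$, we obtain

$$2\,\mathcal G(Y;Z)=\mathbb E\Big[|m_Z|^2+\sum_{i=1}^q(\lambda_i-1-\ln\lambda_i)\Big]\ \ge\ \mathbb E|m_Z|^2 . \tag{3}$$

This identity does not need log-concavity. Applied within each cell, it shows that refining a partition never decreases its gain.

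### 2.3 Theoretical Analysis

For integers $k,q\ge1$, put

$$\Psi(k,q)=k\min\{k,\ \ln(2+q/k)\}.$$

**Theorem 1** *If $Y$ is log-concave in $\mathbb R^q$ and $Z$ takes at most $2^k$ values, then*

$$\mathcal G(Y;Z)\le C\,\Psi(k,q).$$

*Conversely, if $Y$ has independent standard exponential coordinates, there is a feature vector $X$, uniform on $\{0,1\}^k$, with $\mathcal G(Y;X)\ge\Psi(k,q)/128$.*

In the converse, each nontrivial axis-aligned test reads a new bit of $X$. Every fully grown tree therefore has depth $k$, balance factor 1 at all nodes, and total gain $\mathcal G(Y;X)$. This holds whichever criterion selects the tests.

The order $\Psi$ is $k^2$ until $k$ reaches about $\ln q$. It is then $k\ln(2+q/k)$, which becomes linear once $k$ reaches $q$. Because of the initial quadratic growth, the constant bound at the root cannot hold at all deeper nodes.

**Theorem 2** *If $Y$ is log-concave in $\mathbb R^q$ and $Z$ takes finitely many values, then*

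$$\mathcal G(Y;Z)\le I+C\,I\ln(1+q/I).$$

*Conversely, for every $q$ and every prescribed $I>0$, some such pair satisfies $\mathcal G(Y;Z)\ge I+c\,I\ln(1+q/I)$.*

Both theorems rely on the next one. Here $W_2^2(\nu,\mu)$ is the least value of $\mathbb E|U-V|^2$ over couplings of $U\sim\nu$ and $V\sim\mu$.

**Theorem 3** *If $Y$ is isotropic and log-concave in $\mathbb R^q$ and $Z$ takes finitely many values, then*

$$\mathbb E\,W_2^2(\mu_Z,\mu)\le C\,I\ln(1+q/I).$$

*For every $q$ and $I>0$, this order is attained by some such pair.*

The proofs are in the appendix. For the standard Gaussian law $\gamma$, Talagrand (1996) showed that $W_2^2(\nu,\gamma)\le2D(\nu\|\gamma)$ for every $\nu$. The exponential law satisfies no such inequality with any constant: conditioning it on $\{Y>t\}$ gives $W_2^2=t^2$ and $D=t$. Theorem 3 shows that averaging over the leaves restores the inequality, at the cost of one logarithm.

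Theorem 2 also contains the slicing theorem, so some input of that strength is needed. Let $Y$ be isotropic and log-concave with bounded support, and let $Z$ be its cell in a grid of side $\varepsilon$. Then $\mathcal G\ge q\ln(1/\varepsilon)$, while $I=h(Y)+q\ln(1/\varepsilon)+o(1)$ as $\varepsilon\to0$. Theorem 2 gives $h(Y)\ge-Cq$, which is the entropy form of slicing.

## 3 Consequences for Pose Estimation Forests

### 3.1 One Parameter Versus All Parameters

Let $Y_1$ be any one coordinate, such as the roll. Divide its range into $2^k$ intervals of equal probability, and let $Z_k$ be the interval containing $Y_1$.

**Corollary 1** *If $Y$ is log-concave and $Z$ takes at most $2^k$ values, then*

$$\mathcal G(Y;Z)\le C\min\{k,\ \ln(2+q/k)\}\ \mathcal G(Y_1;Z_k),$$

*and $\mathcal G(Y_1;Z_k)\le\mathcal G(Y;Z_k)$. The order of the factor in the first inequality cannot be improved.*

*Proof* The inequalities follow from Theorem 1 and Lemma 4. For sharpness, use the converse in Theorem 1 together with $\mathcal G(Y_1;Z_k)\le Ck$, which is that theorem for $q=1$. ∎

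Thus the best tree for all $q$ parameters beats a quantizer of one parameter by at most a logarithmic factor in gain. The factor is bounded when the depth is comparable to $q$.

### 3.2 Prediction Error

**Corollary 2** *If $Y$ is isotropic and log-concave, and a predictor $\hat Y$ takes at most $2^k$ values, then*

$$\mathbb E|Y-\hat Y|^2\ge q\exp\big(-C\,\Psi(k,q)/q\big).$$

*Proof* Take $Z=\hat Y$. The arithmetic–geometric mean inequality and Jensen's inequality give

$$\mathbb E|Y-\hat Y|^2\ge\mathbb E\operatorname{tr}\Sigma_Z\ge q\,\mathbb E(\det\Sigma_Z)^{1/q}\ge q\,e^{-2\mathcal G(Y;Z)/q}.$$

Now apply Theorem 1. ∎

This covers a trained forest whose output depends only on the one leaf reached in each tree, with $k$ the sum of the tree depths. Averaging and voting with static weights are of this kind. The dynamic weights of Xu et al. are not, because they consult the query again.

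### 3.3 Limitations

The theorems hold for every tree, including any realization of a trained one, but they concern its population gain. The gain measured on the training sample is not covered, and is infinite when a child has a singular sample covariance. Clustered pose distributions are also outside the model.

The upper-bound constants are not optimized. The results describe the dependence on $k$ and $q$, and do not predict the errors observed at $q=23$. Corollary 1 compares against an ideal quantizer of $Y_1$, which the available features may be unable to realize.

Finally, Theorem 2 is necessarily one-sided. For standard Gaussian $Y$ and $Z=\operatorname{sign}(Y_1Y_2Y_3)$, the gain is zero although $I=\ln2$.

## 4 Conclusion and Outlook

For log-concave labels, we have determined up to universal constants the largest population Gaussian gain of a tree, and the largest excess of this gain over Shannon information. Independent exponential coordinates attain the order in every regime. It remains open whether they also give the best leading constant as $I/q\to0$. Another open question is how many training examples are needed for the empirical gain to obey the same bounds.

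## Appendix: Proofs of the Main Theorems

We first state three cited theorems. Each holds for every isotropic log-concave $Y$ in every dimension $r$. The first and third are taken from recent preprints.

**(F1)** (Letwin 2026, the consequence of Theorem 1.2 derived in its Sect. 1.) For every $i$, $\ \sum_{j,l}(\mathbb E\,Y_iY_jY_l)^2\le8$.

**(F2)** (Slicing, in its equivalent form for densities; Klartag and Lehec 2025a.) The density of $Y$ is at most $C_0^r$, with $C_0\ge1$ universal.

**(F3)** (KLS; Bizeul et al. 2026, Theorem 1.1.) For locally Lipschitz, square-integrable $f$, $\ \operatorname{Var}f(Y)\le C_1^2\,\mathbb E|\nabla f(Y)|^2$, with $C_1$ universal.

Only the bound $Ck^2$ in Theorem 1 uses (F3).

For a law $\nu$ with mean $m$ and covariance eigenvalues $\lambda_1,\dots,\lambda_q$, define

$$\delta^2(\nu)=|m|^2+\sum_i(\sqrt{\lambda_i}-1)^2 .$$

If $\mu$ is isotropic, then

$$\delta^2(\nu)\le W_2^2(\nu,\mu). \tag{4}$$

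This is a case of the bound of Gelbrich (1990). To check it, work in an eigenbasis of the covariance of $\nu$. By Cauchy–Schwarz, any coupling satisfies $\mathbb E(U_i-V_i)^2\ge m_i^2+(\sqrt{\lambda_i}-1)^2$.

**Proposition 1** *If $Y$ is isotropic and log-concave, then $\mathcal G(Y;Z)\le I+C\,\mathbb E\,\delta^2(\mu_Z)$.*

*Proof* Put $\varepsilon_0=1/(2\pi eC_0^2)<1$. Fix $z$, and let $\lambda_i$ be the eigenvalues of $\Sigma_z$. We claim that

$$\tfrac12\sum_{\lambda_i<\varepsilon_0}\ln(\varepsilon_0/\lambda_i)\le D(\mu_z\|\mu). \tag{5}$$

Suppose the sum has $r\ge1$ terms, since otherwise there is nothing to prove. Let $\bar\mu_z$ and $\bar\mu$ be the marginals on the span of the corresponding eigenvectors. The law $\bar\mu$ is isotropic and log-concave. Data processing, (F2) and the maximum entropy property of the Gaussian give

$$D(\mu_z\|\mu)\ge D(\bar\mu_z\|\bar\mu)\ge-h(\bar\mu_z)-r\ln C_0\ge-\tfrac12\sum_{\lambda_i<\varepsilon_0}\ln(2\pi e\lambda_i)-r\ln C_0 .$$

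This is (5). Next, for $\lambda>0$,

$$\lambda-1-\ln\lambda=\big(\ln(\varepsilon_0/\lambda)\big)_+ +\big[\lambda-1-\ln\max\{\lambda,\varepsilon_0\}\big].$$

The bracket is at most $C(\sqrt\lambda-1)^2$. Indeed, its ratio to $(\sqrt\lambda-1)^2$ extends continuously to $[0,\infty)$ and tends to 1 at infinity. Substitute into (3) and use (5). ∎

**Proposition 2** *If $Y$ is isotropic and log-concave, then $\delta(\mu_z)\le C\ln(e/P_z)$ for every $z$.*

*Proof* Let $\|\cdot\|_p$ be the norm in $L^p(\mu)$. We use a standard consequence of (F3): for $f$ polynomial or Lipschitz,

$$\|f-\mathbb Ef\|_p\le C_1p\,\|\nabla f\|_p,\qquad p\ge2. \tag{6}$$

To obtain it, center $f$ and apply (F3) to $|f|^{p/2}$. Hölder's inequality gives

$$\|f\|_p^2\le\|f\|_{p/2}^2+\tfrac14C_1^2p^2\|\nabla f\|_p^2 .$$

Iterate until the exponent is at most 2, and apply (F3) once more. The resulting factor is at most $C_1^2(1+p^2/3)\le C_1^2p^2$.

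Take $p=2\ln(e/P_z)$, so that $P_z^{-1/p}\le2$. Since $\mu_z\le\mu/P_z$, (6) implies

$$\Big|\int f\,d\mu_z-\int f\,d\mu\Big|\le2C_1p\,\|\nabla f\|_p . \tag{7}$$

Linear functions give $|m_z|\le2C_1p$.

Let $\lambda_i$ be the eigenvalues of $\Sigma_z$, and put $s^2=\sum_i(\sqrt{\lambda_i}-1)^2$ with $s\ge0$. Let $M$ have the same eigenvectors as $\Sigma_z$, with eigenvalues $(\sqrt{\lambda_i}-1)/(\sqrt{\lambda_i}+1)$. Then

$$\|M\|_{\rm op}\le1,\qquad \operatorname{tr}M^2\le s^2,\qquad \operatorname{tr}M(\Sigma_z-\mathrm{Id})=s^2 .$$

The function $y\mapsto|My|$ is 1-Lipschitz and has mean at most $s$. By (6), its $L^p$ norm is at most $s+C_1p$. Applying (7) to $f(y)=\langle My,y\rangle$ gives

$$s^2-|m_z|^2\le s^2+\langle Mm_z,m_z\rangle\le4C_1p\,(s+C_1p).$$

Hence $s\le6C_1p$. ∎

These propositions will give the bound $Ck^2$. The next three lemmas prepare Theorem 3. The first two show that a smoothed version of $\mu$ is the image of a Gaussian under a map with few large singular values. The third shows that such a map is enough for an averaged transport inequality.

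In Lemmas 1 and 2, $\mu$ is isotropic, log-concave and compactly supported. For $t\ge0$ and $\theta\in\mathbb R^q$, define the probability measure

$$\mu_{t,\theta}(dy)\propto e^{\langle\theta,y\rangle-t|y|^2/2}\mu(dy).$$

Let $a(t,\theta)$ be its mean and $A(t,\theta)=\nabla_\theta a(t,\theta)$ its covariance. Both are bounded and smooth. The Brascamp–Lieb inequality gives $0\prec A(t,\theta)\preceq\mathrm{Id}/t$ for $t>0$.

Put $\theta_t=tY+B_t$, where $B$ is an independent Brownian motion, and $A_t=A(t,\theta_t)$. Then $A_0=\mathrm{Id}$. The basic equation of stochastic localization (see Klartag and Lehec 2025b) is

$$d(A_t)_{ij}=\sum_l\xi_{ijl}\,d\tilde B_{t,l}-(A_t^2)_{ij}\,dt, \tag{8}$$

where $\tilde B$ is a Brownian motion and $\xi$ is the tensor of third central moments of $\mu_{t,\theta_t}$.

**Lemma 1** *Let $N(t)$ be the expected number of eigenvalues of $A_t$ larger than 2. Then $N(t)\le2q\,e^{-c_0/t}$ for all $t>0$, with $c_0=1/384$.*

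*Proof* Fix $p\ge1$. Let $f(\lambda)=\lambda e^{-p/\lambda}$, extended by zero for $\lambda\le0$. This function is smooth and nondecreasing. For $\lambda>0$ we have $f'(\lambda)=g(1/\lambda)$, where $g(x)=(1+px)e^{-px}$ is decreasing on $[0,\infty)$.

Work in an eigenbasis of $A_t$, with eigenvalues $\lambda_i$. Itô's formula, (8) and the usual formula for the Hessian of a trace function give

$$\frac d{dt}\mathbb E\operatorname{tr}f(A_t)\le\frac12\,\mathbb E\sum_{i,j,l}\xi_{ijl}^2\,\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}. \tag{9}$$

The quotient means $f''(\lambda_i)$ when the eigenvalues coincide. We have dropped the nonpositive term $-\mathbb E\sum_i\lambda_i^2f'(\lambda_i)$. The stochastic integral has mean zero because its integrand is bounded.

Write $\xi_{ijl}^2=\lambda_i\lambda_j\lambda_l\,\eta_{ijl}^2$, where $\eta$ is the third moment tensor of $\mu_{t,\theta_t}$ in isotropic position. The tensor $\eta$ is symmetric, and (F1) gives $\sum_{j,l}\eta_{ijl}^2\le8$ for each $i$.

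Let $\lambda=\max\{\lambda_i,\lambda_j,\lambda_l\}$. By the mean value theorem, there is $x\ge1/\lambda$ with

$$\lambda_i\lambda_j\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}=-g'(x)=p^2xe^{-px}\le p\,g(x)\le p\,g(1/\lambda).$$

The summand in (9) is therefore at most $\eta_{ijl}^2\,w(\lambda)$, where $w(\lambda)=(p\lambda+p^2)e^{-p/\lambda}$. Since $w(\lambda)\le w(\lambda_i)+w(\lambda_j)+w(\lambda_l)$, the right side of (9) is at most $12\,\mathbb E\sum_iw(\lambda_i)$.

Considering $\lambda\ge1$ and $\lambda\le1$ separately gives $e^{-p/\lambda}\le f(\lambda)+e^{-p}$. Hence $w\le2p^2(f+e^{-p})$. The function $F(t)=\mathbb E\operatorname{tr}f(A_t)+qe^{-p}$ thus satisfies $F'\le24p^2F$ and $F(0)=2qe^{-p}$. Since $f(2)=2e^{-p/2}$,

$$N(t)\le q\exp\big(-p/2+24p^2t\big).$$

For $t\le1/96$, take $p=1/(96t)$. For $t>1/96$, the claim follows from $N(t)\le q$. ∎

For a smooth map $\Phi:\mathbb R^q\to\mathbb R^q$, let $\sigma_1\ge\dots\ge\sigma_q$ be the singular values of its Jacobian $\Phi'$. For $K\ge0$, define

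$$\Delta_K(\Phi)=\int\sum_i(\sigma_i^2-K)_+\,d\gamma .$$

**Lemma 2** *Let $\Gamma\sim\gamma$ be independent of $Y$. For every $T\ge1$ there is a smooth diffeomorphism $\Phi_T$, with bounded Jacobian, that maps $\gamma$ to the law of $Y+\Gamma/\sqrt T$ and satisfies $\Delta_K(\Phi_T)\le Cq\,e^{-cK}$ for all $K\ge0$.*

*Proof* Let $x_r$ be the flow defined by

$$\frac{d}{dr}x_r=a(r^2,rx_r),\qquad x_0(x)=x .$$

The vector field is bounded and smooth. It is Lipschitz in space, uniformly on bounded intervals of $r$. Each $x_r$ is therefore a smooth diffeomorphism with bounded Jacobian.

Bayes' formula gives $a(r^2,rx)=\mathbb E[Y\mid rY+\Gamma=x]$. It follows that the laws of $rY+\Gamma$ solve the continuity equation for this field. Solutions for such a field are transported by its flow (Ambrosio et al. 2008, Sect. 8.1), so $x_r(\Gamma)$ has the law of $rY+\Gamma$. Set $\Phi_T=x_{\sqrt T}/\sqrt T$.

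The Jacobian $J_t$ of $x_{\sqrt t}$ satisfies

$$\frac d{dt}J_t=\tfrac12\tilde A_tJ_t,\qquad J_0=\mathrm{Id},\qquad \tilde A_t=A\big(t,\sqrt t\,x_{\sqrt t}\big).$$

For each fixed $t$, the law of $\tilde A_t$ under $\gamma$ is the law of $A_t$. Let $\lambda_1(t)\ge\dots\ge\lambda_q(t)$ be the eigenvalues of $\tilde A_t$.

Fix $j\le q$, and let $\omega_t=(\wedge^jJ_t)\omega_0$ for a vector $\omega_0$ in the $j$th exterior power. The generator induced by $\tilde A_t$ on that space is symmetric, with largest eigenvalue $\lambda_1+\dots+\lambda_j$. Hence

$$\frac d{dt}|\omega_t|^2\le(\lambda_1+\dots+\lambda_j)|\omega_t|^2 .$$

The operator norm of $\wedge^jJ_t$ is the product of the $j$ largest singular values of $J_t$. Using $\lambda_i(t)\le1/t$ on $[1,T]$, we find that the singular values of $\Phi_T'$ satisfy

$$\prod_{i\le j}\sigma_i^2\le T^{-j}\exp\int_0^T\sum_{i\le j}\lambda_i(t)\,dt\le\prod_{i\le j}\beta_i,\qquad \beta_i=\exp\int_0^1\lambda_i(t)\,dt .$$

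Thus $(\ln\sigma_i^2)$ is weakly majorized by $(\ln\beta_i)$. Weak majorization orders the sums of any convex nondecreasing function. Applying this to $s\mapsto(e^s-K)_+$ gives

$$\sum_i(\sigma_i^2-K)_+\le\sum_i(\beta_i-K)_+ . \tag{10}$$

For $v\ge1$, the bound $\lambda_i(t)\le1/t$ gives

$$\ln\beta_i\le\ln v+2+\int_0^{1/v}\mathbf 1\{\lambda_i(t)>2\}\,\frac{dt}t .$$

If $\beta_i>e^3v$, the last integral exceeds 1. By Markov's inequality and Lemma 1,

$$\sum_i\gamma(\beta_i>e^3v)\le\int_0^{1/v}N(t)\,\frac{dt}t\le\frac{2q}{c_0}\,e^{-c_0v}.$$

Integrating this tail and using (10) proves the claim for $K\ge e^3$. For smaller $K$, use $\Delta_K\le e^3q+\Delta_{e^3}$ and enlarge $C$. ∎

**Lemma 3** *Let $\Phi$ be a smooth diffeomorphism of $\mathbb R^q$ with bounded Jacobian. Let $\Gamma\sim\gamma$, and let $Z$ be finite-valued and defined jointly with $\Gamma$. Let $\nu$ be the law of $\Phi(\Gamma)$, and $\nu_z$ its law given $Z=z$. Then, for every $K\ge0$,*

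$$\big(\mathbb E\,W_2^2(\nu_Z,\nu)\big)^{1/2}\le\sqrt{2K\,I(\Gamma;Z)}+\frac\pi2\sqrt{\Delta_K(\Phi)} .$$

*Proof* Let $\Gamma^*\sim\gamma$ be independent of $(\Gamma,Z)$. For $0\le\alpha\le\pi/2$, put

$$\Gamma_\alpha=\Gamma\cos\alpha+\Gamma^*\sin\alpha,\qquad \dot\Gamma_\alpha=-\Gamma\sin\alpha+\Gamma^*\cos\alpha,\qquad V_\alpha=\mathbb E[\dot\Gamma_\alpha\mid\Gamma_\alpha,Z].$$

Without conditioning on $Z$, the vectors $\Gamma_\alpha$ and $\dot\Gamma_\alpha$ are independent standard Gaussians. This is why an average bound on $\Phi'$ will suffice.

Given $Z=z$, the law of $\Phi(\Gamma_\alpha)$ moves from $\nu_z$ to $\nu$. Differentiating the expectation of a test function shows that it solves the continuity equation with velocity $\Phi'(\Gamma_\alpha)V_\alpha$ at the point $\Phi(\Gamma_\alpha)$. The $W_2$ distance between the ends of such a curve is at most the time integral of the $L^2$ norm of its velocity (Ambrosio et al. 2008, Theorem 8.3.1). Averaging over $z$ by Minkowski's inequality gives

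$$\big(\mathbb E\,W_2^2(\nu_Z,\nu)\big)^{1/2}\le\int_0^{\pi/2}\big(\mathbb E|\Phi'(\Gamma_\alpha)V_\alpha|^2\big)^{1/2}d\alpha . \tag{11}$$

Let $R$ be the positive part of the symmetric matrix $\Phi'^{\top}\Phi'-K\,\mathrm{Id}$, evaluated at $\Gamma_\alpha$. Conditional Jensen's inequality and independence give

$$\mathbb E\langle RV_\alpha,V_\alpha\rangle\le\mathbb E\langle R\dot\Gamma_\alpha,\dot\Gamma_\alpha\rangle=\mathbb E\operatorname{tr}R=\Delta_K(\Phi).$$

The integrand in (11) is therefore at most $\sqrt K(\mathbb E|V_\alpha|^2)^{1/2}+\sqrt{\Delta_K(\Phi)}$. It remains to prove

$$\int_0^{\pi/2}\big(\mathbb E|V_\alpha|^2\big)^{1/2}d\alpha\le\sqrt{2I(\Gamma;Z)} . \tag{12}$$

Let $\rho_z\le1/P_z$ be the density of $\Gamma$ given $Z=z$, relative to $\gamma$. Given $Z=z$, the pair $(\Gamma_\alpha,\dot\Gamma_\alpha)$ has density $\rho_z(x\cos\alpha-v\sin\alpha)$ relative to $\gamma\otimes\gamma$. The conditional density of $\Gamma_\alpha$ is thus

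$$\rho_{z,\alpha}(x)=\int\rho_z(x\cos\alpha-v\sin\alpha)\,\gamma(dv).$$

This is the Ornstein–Uhlenbeck evolution of $\rho_z$ at time $-\ln\cos\alpha$. For $0<\alpha<\pi/2$ it is smooth and positive, and differentiating its Gaussian kernel gives

$$V_\alpha=-\tan\alpha\ \nabla\ln\rho_{Z,\alpha}(\Gamma_\alpha).$$

Put $\mathcal I(\alpha)=I(\Gamma_\alpha;Z)$ and $\mathcal J(\alpha)=\mathbb E|\nabla\ln\rho_{Z,\alpha}(\Gamma_\alpha)|^2$. Apply de Bruijn's identity and Gross's logarithmic Sobolev inequality (see Bakry et al. 2014, Chap. 5) to each $z$, and average. They give

$$\mathcal I'(\alpha)=-\tan\alpha\,\mathcal J(\alpha),\qquad 2\,\mathcal I(\alpha)\le\mathcal J(\alpha).$$

Wherever $\mathcal I>0$, it follows that

$$\big(\mathbb E|V_\alpha|^2\big)^{1/2}=\tan\alpha\sqrt{\mathcal J}\le\frac{\tan\alpha\,\mathcal J}{\sqrt{2\mathcal I}}=-\frac d{d\alpha}\sqrt{2\mathcal I}.$$

Wherever $\mathcal I=0$, we have $V_\alpha=0$. Since $\mathcal I$ is nonincreasing and at most $I(\Gamma;Z)$, integration proves (12). ∎

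The last lemma concerns the quantizer $Z_k$ of Sect. 3.1. We use the fact that a log-concave density on the line with variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala 2007, Lemma 5.5). Its entropy therefore satisfies

$$\ln\sigma\le h\le\ln\sigma+\tfrac12\ln(2\pi e). \tag{13}$$

**Lemma 4** *For log-concave $Y$ and $k\ge1$, $\ \mathcal G(Y;Z_k)\ge\mathcal G(Y_1;Z_k)\ge k/64$.*

*Proof* A triangular affine map makes $Y$ isotropic while only shifting and rescaling $Y_1$. Hadamard's inequality then gives $\mathcal G(Y;Z_k)\ge\sum_i\mathcal G(Y_i;Z_k)$. All terms are nonnegative, which proves the first inequality.

The density of $Y_1$ is at most 1, so its mean distance from its median is at least $1/4$. Both conditional means for $Z_1$ have exactly this absolute value. By (3) and monotonicity under refinement, $\mathcal G(Y_1;Z_k)\ge1/32$. This settles $k\le2$.

The restriction of a log-concave law to an interval is log-concave, so (13) gives

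$$\mathcal G(Y_1;Z_k)\ge I(Y_1;Z_k)-\tfrac12\ln(2\pi e)=k\ln2-\tfrac12\ln(2\pi e).$$

This exceeds $k/64$ for $k\ge3$. ∎

We can now prove the theorems.

*Proof of the upper bound in Theorem 3* First suppose that $\mu$ has compact support. Add to $Y$ an independent centered Gaussian vector with covariance $\mathrm{Id}/T$, and call the sum $Y^{(T)}$. By Lemma 2, $\Gamma=\Phi_T^{-1}(Y^{(T)})$ is standard Gaussian. Data processing gives $I(\Gamma;Z)\le I$.

The conditional and unconditional laws of $Y^{(T)}$ are within $W_2$ distance $\sqrt{q/T}$ of those of $Y$. Apply Lemmas 2 and 3 and let $T\to\infty$. This gives

$$\mathbb E\,W_2^2(\mu_Z,\mu)\le4KI+Cq\,e^{-cK}\qquad\text{for all }K\ge0. \tag{14}$$

For general $\mu$, condition $(Y,Z)$ on $|Y|\le n$ and restore isotropy by an affine map. These maps tend to the identity as $n\to\infty$. The probabilities $P_z$ converge, and the conditional and unconditional laws of the label converge in $W_2$. The mutual information also converges, because it is the entropy of $Z$ minus the expectation of a fixed bounded function of $Y$, namely the entropy of $\mathbb P(Z\in\cdot\mid Y)$. Hence (14) holds in general.

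If $0<I\le q$, take $K=c^{-1}\ln(1+q/I)$. Then $qe^{-cK}\le I$ and $\ln(1+q/I)\ge\ln2$, so the bound follows. If $I>q$, the independent coupling gives

$$\mathbb E\,W_2^2(\mu_Z,\mu)\le2q\le\frac2{\ln2}\,I\ln(1+q/I).$$

If $I=0$, then $\mu_Z=\mu$. ∎

*Proof of Theorem 2, and of sharpness in Theorem 3* By affine invariance we may take $Y$ isotropic. Proposition 1 and (4) give

$$\mathcal G(Y;Z)-I\le C\,\mathbb E\,W_2^2(\mu_Z,\mu). \tag{15}$$

The upper bound in Theorem 2 now follows from that in Theorem 3. By (15), the converse in Theorem 2 will also prove sharpness in Theorem 3.

For the converse, both $\mathcal G$ and $I$ add over independent pairs $(Y_i,Z_i)$. It therefore suffices to treat $q=1$ and then take $q$ copies, each with information $I/q$. Let $Y$ be standard exponential, so that $\operatorname{Var}Y=h(Y)=1$.

*Small information.* Let $Z=\mathbf 1\{Y>t\}$ with $t\ge6$, and put $u=e^{-t}$. Then $ut\le I\le u(t+1)$. Conditioning on $Y>t$ raises the mean by $t$, so (3) gives $\mathcal G\ge ut^2/2$. Since $1+1/I\le1+e^t/t\le e^t$,

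$$\mathcal G-I\ge u\Big(\frac{t^2}2-t-1\Big)\ge\frac{ut(t+1)}4\ge\frac14\,I\ln(1+1/I).$$

As $t$ varies, $I$ takes every value in an interval $(0,I_0]$, where $I_0>0$ is universal.

*Larger information.* For the quantizer $Z_k$ we have $I(Y;Z_k)=k\ln2$ and

$$\mathcal G(Y;Z_k)-I(Y;Z_k)=\mathbb E\big[h(\mu_{Z_k})-\tfrac12\ln\operatorname{Var}(Y\mid Z_k)\big]-1 .$$

The bracket is nonnegative by (13), and is unchanged by rescaling. As $k\to\infty$, the interval containing $Y$ shrinks almost surely. The conditional density, rescaled to $[0,1]$, then tends uniformly to 1, so the bracket tends to $\frac12\ln12>1.24$. By Fatou's lemma there is a universal $k_0$ such that the excess is at least $1/5$ for all $k\ge k_0$.

Given a target $I>I_0$, let $k=\max\{k_0,\lceil I/\ln2\rceil\}$ and $\tau=I/(k\ln2)$. Then $c\le\tau\le1$. Let $Z$ equal $Z_k$ with probability $\tau$ and a new erasure symbol otherwise, the choice being independent of $Y$. This multiplies both the information and the gain by $\tau$. The information is now exactly $I$, and the excess is at least $c/5$. Since $I\ln(1+1/I)\le1$, the proof is complete. ∎

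*Proof of Theorem 1* We have $I\le k\ln2\le k$, and $x\ln(1+q/x)$ increases with $x$. Theorem 2 therefore gives $\mathcal G\le Ck\ln(2+q/k)$.

Next, $\ln^2(ex)$ is concave for $x\ge1$, and $\mathbb E(1/P_Z)\le2^k$. In isotropic position, Propositions 1 and 2 and Jensen's inequality give

$$\mathcal G\le k+C\,\mathbb E\ln^2(e/P_Z)\le k+C\ln^2(e2^k)\le Ck^2 .$$

The two estimates prove the upper bound.

For the converse, let $Y$ have independent standard exponential coordinates. If $q<2k$, then $\Psi(k,q)\le2k$. Take $X$ to be the binary expansion of the index of $Z_k$, and apply Lemma 4.

If $q\ge2k$, put

$$b=\min\{k,\lfloor\log_2(q/k)\rfloor\}\ge1,\qquad s=\lfloor k/b\rfloor\ge\frac k{2b}.$$

Since $s2^b\le q$, we can choose $s$ disjoint blocks of $2^b$ coordinates. Let $Z$ record the position of the largest coordinate in each block. It consists of $sb\le k$ independent fair bits. Append further independent fair bits to obtain $X\in\{0,1\}^k$, which leaves the gain unchanged.

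By symmetry, the maximum of a block is independent of its position. Its mean is $\sum_{j\le2^b}1/j\ge1+b/2$, whereas each coordinate has unconditional mean 1. Applying (3) to the centered label gives

$$\mathcal G(Y;X)\ge\frac s2\Big(\frac b2\Big)^2\ge\frac{kb}{16}.$$

Finally, $\lfloor\log_2x\rfloor\ge\frac14\ln(2+x)$ for $x\ge2$. Hence $kb\ge\Psi(k,q)/4$, which completes the proof. ∎
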